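\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newcommand{\EL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\fin}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A direct proof of stochastic $\EL_2$ string stability for linear predecessor-following platoons under packet losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the explicit string stability theorem of Maass, Vargas, Peters and Yuz. The theorem concerns homogeneous linear platoons with time headway $h$, in which all links transmit together at Poisson instants of rate $\lambda$ and succeed together with probability $\alpha$. Suppose that, for every platoon length, the vehicle subsystem is detectable and has $\mathcal H_\infty$ gain at most $\overline\gamma_x$. Then $\alpha\lambda>\overline\gamma_x+1/h$ implies $\EL_2$ string stability in expectation. We obtain the stronger mean-square bound under the same condition, from one energy identity, one scalar integral and the It\^o isometry. We do not use the non-linear small-gain theorem from which the result was first derived, and we show by an example that the gain stated in that theorem is too small when $p\ge2$.
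\end{abstract}

\begin{IEEEkeywords}
Vehicle platoons, mean-square string stability, Poisson sampling, packet losses.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{ooperative} adaptive cruise control lets a vehicle follow its predecessor closely by using information received over a wireless link. Such a design scales to long platoons only if it is string stable, meaning that the response of each vehicle to a disturbance has a bound independent of the number of vehicles. For ideal links this property is well understood \cite{ploeg}. When packets are sent at random times and may be lost, one needs to know how often they must get through.

The effect of losses on string stability was examined by simulation in \cite{vargas}. Mean and covariance dynamics are used in \cite{qin}, and \cite{acciani} designs controllers for string stability of the mean. More recently, \cite{aguilera} treats event-triggered links with random delays through a matrix inequality. The work closest to ours is that of Maass, Vargas, Peters and Yuz \cite{maass}. Their main string stability result, \cite[Theorem~2]{maass}, is the explicit sufficient condition $\alpha\lambda>\overline\gamma_x+1/h$. The model and this condition are theirs, and their proof is the only one we know.

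That proof has three layers. An $\EL_p$ gain for the network-induced error is imported, with a reference to \cite[Proposition~9.5]{tabbara}. This gain enters a small-gain theorem for non-linear systems, \cite[Theorem~1]{maass}. Finally, the states are recovered through an output injection and a Lyapunov equation for the whole platoon. Two of these steps are problematic: the imported gain is not valid for $p=2$, and the constants from the Lyapunov equation are not shown to be independent of the platoon length.

The contributions of this paper are as follows.

$(i)$ We prove \cite[Theorem~2]{maass} with the same threshold, without one of its hypotheses, and with a mean-square conclusion. All constants are independent of the platoon length.

$(ii)$ The proof needs no protocol Lyapunov function, no gain for the error subsystem and no output injection. Beyond elementary linear systems theory, it uses only Parseval's identity, the Poisson integral formula and the It\^o isometry.

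$(iii)$ We give a counterexample to the gain stated in \cite[Theorem~1]{maass} for every $p\ge2$. That theorem therefore has to be bypassed, and cannot be reproved as stated.

Several ingredients are classical. Reducing mean-square stability under multiplicative white noise to an $\mathcal H_2$ norm goes back to Willems and Blankenship \cite{willems}; see also \cite{filo}. Transforming in the vehicle index goes back at least to \cite{melzer}, and the decoupled spacing-error equation is a feature of the controller in \cite{ploeg}. Estimating Poisson integrals by harmonic majorants is standard in function theory \cite{garnett}. What we add are the two estimates in Lemmas~\ref{lem:energy} and~\ref{lem:h2}.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\norm{\cdot}$ for the norm of $\EL_2[0,t]$, and $j$ for the imaginary unit. The relation $X\lesssim Y$ means $X\le cY$, where $c$ does not depend on the platoon length, the vehicle index, $t$, the inputs or the initial state. A rational function, possibly with complex coefficients, is called \emph{stable} if it is proper and has no pole in $\re s\ge0$.

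\section{Problem setting}
We recall the system $\mathcal H_1$ of \cite{maass} under the sampled-data protocol.

\subsection{Platoon description}
Fix a headway $h>0$, a drive-line constant $\tau>0$ and controller gains $k_p,k_d$. There are $N\ge2$ vehicles. Vehicle $i$ has state $x_i=(\xi_i,v_i,a_i,u_i)$, consisting of its spacing error, velocity, acceleration and reference acceleration, and obeys
\begin{equation}\label{eq:model}
\begin{aligned}
\dot\xi_i&=v_{i-1}-v_i-ha_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i=u_i-a_i,\\
h\dot u_i&=-u_i+k_p\xi_i+k_d\dot\xi_i+u_{i-1}+e_{i-1}.
\end{aligned}
\end{equation}
The input $w=(v_0,u_0)$ is deterministic and $e_0=0$. For $1\le i<N$, the network-induced error is $e_i=\hat u_i-u_i$, where $\hat u_i$ is the value of $u_i$ held by vehicle $i+1$. Put $\x=(x_1,\dots,x_N)$, $\e=(e_1,\dots,e_{N-1})$ and $\uu=(u_1,\dots,u_{N-1})$. The matrices of \cite{maass} are obtained by writing \eqref{eq:model} as
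\begin{equation}\label{eq:matrices}
\dot\x=A_{11}\x+A_{12}\e+B_1w,\qquad -\dot\uu=A_{21}\x+A_{22}\e+B_2w .
\end{equation}

\subsection{Inter-vehicle communication}
\begin{assu}\label{assu}
Transmissions occur at the points of a Poisson process of rate $\lambda$. Each transmission succeeds on all links with probability $\alpha\in(0,1]$ and otherwise fails on all links, independently of the other outcomes and of the transmission instants. A success resets $\e$ to $0$ and leaves $\x$ unchanged. Between successes the $\hat u_i$ are constant, so that $\dot\e=-\dot\uu$.\fin
\end{assu}
The successful transmissions thus form a Poisson process of rate $\alpha\lambda$.

\subsection{String stability notion}
\begin{defn}[\cite{maass}]\label{def}
The platoon is \emph{$\EL_2$ string stable in expectation} if $\E\norm{x_i}\lesssim|\x(0)|+\norm{w}$ for all $N\ge2$, $1\le i\le N$, $t\ge0$, $\x(0)$ and $w\in\EL_2$.\fin
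\end{defn}
This definition leaves $\e(0)$ implicit. Some convention is needed, because a non-zero $\e(0)$ moves the platoon even when $\x(0)=0$ and $w=0$. We allow any $\e(0)$ and display it in the bound. Definition~\ref{def} then holds whenever $|\e(0)|\lesssim|\x(0)|$, for instance if $\hat u_i(0)=u_i(0)$ or $\hat u_i(0)=0$.

\section{Explicit string stability condition}
\subsection{Main result}
\begin{theorem}\label{thm}
Consider \eqref{eq:model} under Assumption~\ref{assu}, and let $P(s)\coloneqq A_{21}(sI-A_{11})^{-1}[A_{12}\ B_1]$. Suppose that, for every $N$, the pair $(A_{11},A_{21})$ is detectable and $\norm{P}_{\mathcal H_\infty}\le\overline\gamma_x$. If
\begin{equation}\label{eq:rate}
\lambda>\frac1\alpha\Big(\overline\gamma_x+\frac1h\Big),
\end{equation}
then, for all $N\ge2$, $1\le i\le N$ and $t\ge0$,
\begin{equation}\label{eq:main}
\E\norm{x_i}^2+\E\norm{\e}^2\lesssim|\x(0)|^2+|\e(0)|^2+\norm{w}^2 .
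\end{equation}
In particular, with $\e(0)$ as above, the platoon is $\EL_2$ string stable in expectation.
\end{theorem}
\textbf{Proof:} See Appendix~\ref{app:thm}.\qed

Theorem~2 of \cite{maass} also assumes a uniform bound on $|A_{21}|$, which we do not use. The idea of the proof is to regard the resets as a damping term plus a martingale noise proportional to $\e$. Lemma~\ref{lem:h2} shows that the damped system returns only a fraction $\vartheta<1$ of the energy of $\e$ through this noise. Lemma~\ref{lem:energy} shows that $\e$ controls every vehicle state.

\subsection{Two deterministic estimates}\label{sec:det}
Measure time in units of $h$, multiply the velocities by $h$, and multiply the $a_i,u_i,e_i$ by $h^2$. This gives \eqref{eq:model} with $(h,\tau,k_p,k_d)$ replaced by $(1,\tau/h,h^2k_p,hk_d)$. It multiplies both the success rate and the gain from $\e$ to $A_{21}\x$ by $h$. Set
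\[
\mu\coloneqq h\alpha\lambda,\qquad \gamma\coloneqq h\overline\gamma_x,\qquad \nu\coloneqq\mu-1,
\]
so that \eqref{eq:rate} reads $\gamma<\nu$. In this subsection and in the appendices we use the rescaled model, in which $h=1$.

The matrix $A_{11}$ is block lower triangular. Its diagonal blocks all equal a matrix $A$ whose eigenvalues are $-1$ and the roots of
\[
\chi(s)\coloneqq\tau s^3+s^2+k_ds+k_p .
\]
The states with $x_1=\dots=x_{N-1}=0$ form an $A_{11}$-invariant subspace on which $A_{21}$ vanishes. Detectability therefore forces $A$ to be Hurwitz, that is, $k_d>\tau k_p>0$.

For $i\ge2$, equations \eqref{eq:model} give $\ddot\xi_i=a_{i-1}-a_i-\dot a_i$, and then $\tau\dddot\xi_i+\ddot\xi_i=u_{i-1}-u_i-\dot u_i$. Hence
\begin{equation}\label{eq:xi}
\chi(\mathrm d/\mathrm dt)\,\xi_i=-e_{i-1},\qquad i\ge2 .
\end{equation}

\begin{lemma}\label{lem:energy}
Let $k_d>\tau k_p>0$. For arbitrary locally square-integrable inputs $\e$ and $w$, the solutions of \eqref{eq:model} satisfy
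\[
\norm{x_i}+\norm{\dot\uu}\lesssim|\x(0)|+\norm{w}+\norm{\e},\qquad 1\le i\le N.
\]
\end{lemma}
\textbf{Proof:} See Appendix~\ref{app:energy}.\qed

Define
\begin{gather*}
F(s)\coloneqq\frac{s(\tau s+1)}{\chi(s)},\qquad S(s)\coloneqq sF(s),\qquad C(s)\coloneqq1-S(s)=\frac{k_ds+k_p}{\chi(s)},\\
T(s,z)\coloneqq\frac{zsS(s)}{s+1-z},\qquad D(s,z)\coloneqq s+\mu+T(s,z).
\end{gather*}
Let $J$ be the shift $(\eta_1,\dots,\eta_{N-1})\mapsto(0,\eta_1,\dots,\eta_{N-2})$. When $\x(0)=0$ and $w=0$, equations \eqref{eq:model} and \eqref{eq:xi} give $(s+1)\uu=J\uu+SJ\e$ in the Laplace domain. Thus $T(s,J)$ is the transfer matrix from $\e$ to $\dot\uu$.

\begin{lemma}\label{lem:h2}
Let $k_d>\tau k_p>0$ and $\mu>2$. Suppose that
\begin{equation}\label{eq:symbol}
|T(j\omega,z)-z|\le\gamma<\nu\qquad\text{for all real }\omega\ne0\text{ and all }|z|=1 .
\end{equation}
Then there is $\vartheta<1$, depending only on $\mu$, such that
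\[
\frac{\mu}{2\pi}\int_\R\frac{\mathrm d\omega}{|D(j\omega,z)|^2}\le\vartheta\qquad\text{for all }|z|=1,\ z\ne1 .
\]
\end{lemma}
\textbf{Proof:} See Appendix~\ref{app:h2}.\qed

\section{An example on the small-gain route}
Theorem~1 of \cite{maass} considers an error system $\dot\e=g(\x,\e,w)$ with a protocol Lyapunov function $W$ satisfying $\langle\partial W/\partial\e,g\rangle\le LW+|G(\x)+Ew|$. The $\x$-subsystem has gain $\gamma_x$ to the output $G(\x)$. For the sampled-data protocol and $\alpha\lambda>\gamma_x+L$, the theorem asserts that the $\EL_p$ gain in expectation from $w$ to $(G(\x),W)$ is at most
\begin{equation}\label{eq:claimed}
\frac{\gamma_x+\gamma_e|E|+(1+|E|)\gamma_x\gamma_e}{1-\gamma_x\gamma_e},\qquad \gamma_e=\frac1{\alpha\lambda-L}.
\end{equation}
Here $\gamma_e$ is the imported gain of the error subsystem.

\begin{example}
Take $\dot\x=-\x$ and a scalar error with $\dot e=w$, reset as in Assumption~\ref{assu}. The hypotheses hold with $W=|e|$, $L=0$, $G=0$, $E=1$ and $\gamma_x=0$, and \eqref{eq:claimed} equals $\gamma_e=1/(\alpha\lambda)$. Start from zero and let $w=1$ on $[0,t]$. Then $e$ is the time since the last success. For finite $p$, the law of large numbers over the intervals between successes gives $t^{-1}\int_0^te^p\to p!/(\alpha\lambda)^p$ almost surely. By Fatou's lemma,
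\[
\liminf_{t\to\infty}\frac{\E\norm{e}_{\EL_p[0,t]}}{\norm{w}_{\EL_p[0,t]}}\ge\frac{(p!)^{1/p}}{\alpha\lambda},
\]
which exceeds \eqref{eq:claimed} for $p\ge2$. For $p=\infty$ there is no finite gain, since the intervals between successes are almost surely unbounded.\fin
\end{example}

\begin{remark}
Theorem~3 of \cite{maass} concerns a variant in which positions and velocities are also transmitted, and again assumes an $\mathcal H_\infty$ bound uniform in $N$. It needs no separate proof. In that variant the output of the $\x$-subsystem contains $-v_1,\dots,-v_{N-1}$, the derivatives of the position errors. The constant input $w=(1,0)$ has the equilibrium $v_1=\dots=v_N=1$, so the gain is at least $\sqrt{N-1}$ and the hypothesis is never met.\fin
\end{remark}

\section{Conclusion}
For the homogeneous linear platoon with Poisson transmissions and losses common to all links, the explicit condition of \cite{maass} is sufficient for string stability, even in mean square. Although the error subsystem alone has a larger gain than the original argument requires, the threshold survives because the reset noise acts on the closed loop only through an $\mathcal H_2$ norm. We make no stability claim for non-linear platoons or other scheduling protocols.

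\appendices
\section{Proof of Theorem \ref{thm}}\label{app:thm}
We first check the hypotheses of Lemma~\ref{lem:h2}. Since $A_{22}=-J$, the block of $P$ that acts on $\e$ is $J-T(s,J)$. Hence
\begin{equation}\label{eq:gain}
|T(j\omega,J)-J|\le\gamma\qquad\text{for all }\omega\text{ and }N .
\end{equation}
Taking $\omega=0$ and $N=3$ gives $\gamma\ge1$, so $\mu>2$. For $\omega\ne0$, the Taylor series $T(j\omega,z)-z=\sum_kc_kz^k$ converges on $|z|<|1+j\omega|$. Given $|z|=1$, apply the matrix in \eqref{eq:gain} to the vector $(z^{-i})_{i=1}^{N-1}$. The $i$th entry of the result is $z^{-i}\sum_{k<i}c_kz^k$, so letting $N\to\infty$ gives \eqref{eq:symbol}.

Next consider the deterministic \emph{damped system}, consisting of \eqref{eq:model} and $\dot\e=-\dot\uu-\mu\e$. Let $\Psi(t)\eta$ be its $\e$-component when $\x(0)=0$, $w=0$ and $\e(0)=\eta$. The Laplace transform of $\Psi$ is $D(s,J)^{-1}$. It is stable because $T(s,J)$ is stable and strictly lower triangular. The entries of $D(j\omega,J)^{-1}\eta$ are the first $N-1$ Taylor coefficients of $\sum_i\eta_iz^{i-1}/D(j\omega,z)$. For $\omega\neq0$ this function is analytic on the closed unit disc, where $|T|\le\gamma+1<\mu$. Parseval's identity in $t$ and in $z$, together with Lemma~\ref{lem:h2}, gives
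\begin{equation}\label{eq:psi}
\mu\int_0^\infty|\Psi(t)\eta|^2\dd t\le\vartheta|\eta|^2 .
\end{equation}

Let $\bar\e$ be the $\e$-component of the damped system with the given data $\x(0)$, $\e(0)$ and $w$. Then $\bar\e=\Psi\e(0)-\Psi*\mathbf d$, where $\mathbf d$ is the signal $\dot\uu$ produced by \eqref{eq:model} with $\e\equiv0$. By \eqref{eq:gain}, $|D(j\omega,J)^{-1}|\le1/(\nu-\gamma)$. So \eqref{eq:psi} and Lemma~\ref{lem:energy} give
\begin{equation}\label{eq:mean}
\norm{\bar\e}\lesssim|\x(0)|+|\e(0)|+\norm{w}.
\end{equation}

Now return to the random system. Let $\Pi$ count the successes, and put $M(t)=\Pi(t)-\mu t$. Then $\mathrm d\e=-(\dot\uu+\mu\e)\dd t-\e(t^-)\dd M$, and variation of constants gives
\[
\e(t)=\bar\e(t)-\int_0^t\Psi(t-r)\,\e(r^-)\dd M(r).
\]
Resets do not increase $|(\x,\e)|$. By Gronwall's inequality, $\e$ is therefore bounded on each finite interval by a non-random constant. The It\^o isometry \cite{bremaud} states that, for bounded predictable $\phi$, the integral $\int_0^t\phi\dd M$ has mean zero and second moment $\mu\int_0^t\E|\phi|^2\dd r$. Thus
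\[
\E|\e(t)|^2=|\bar\e(t)|^2+\mu\int_0^t\E|\Psi(t-r)\e(r)|^2\dd r .
\]
Integrating in time and using \eqref{eq:psi}, we obtain $\E\norm{\e}^2\le\norm{\bar\e}^2+\vartheta\,\E\norm{\e}^2$. Hence $\E\norm{\e}^2\le\norm{\bar\e}^2/(1-\vartheta)$. Combining this with \eqref{eq:mean}, and applying Lemma~\ref{lem:energy} to each sample path, proves \eqref{eq:main}. The last assertion follows from $(\E\norm{x_i})^2\le\E\norm{x_i}^2$.\qed

\section{Proof of Lemma \ref{lem:energy}}\label{app:energy}
Put $R=|\x(0)|+\norm{w}+\norm{\e}$. Since $A$ is Hurwitz, $\norm{x_1}+\norm{\dot x_1}\lesssim R$. For $k\ge2$, the initial data of the stable equation \eqref{eq:xi} for $\xi_k$ are linear in $x_{k-1}(0)$ and $x_k(0)$. Therefore
\[
\sum_{k=2}^N\big(\norm{\xi_k}^2+\norm{\dot\xi_k}^2+\norm{\ddot\xi_k}^2\big)\lesssim R^2 .
\]
Let $\delta_k=v_{k-1}-v_k$, which is the derivative of $\xi_k+v_k$. Since $2v_k\delta_k=v_{k-1}^2-v_k^2-\delta_k^2$, we have the energy identity
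\[
\frac{\mathrm d}{\mathrm dt}\sum_{k=1}^i(\xi_k+v_k)^2=v_0^2-v_i^2+\sum_{k=1}^i(2\xi_k\delta_k-\delta_k^2).
\]
Integrate, and use $2\xi_k\delta_k\le2\xi_k^2+\delta_k^2/2$. This gives $\norm{v_i}^2+\sum_{k\le i}\norm{\delta_k}^2\lesssim R^2$ for every $i$. For $k\ge2$,
\[
a_k=\delta_k-\dot\xi_k,\qquad u_k=a_k+\tau(a_{k-1}-a_k-\ddot\xi_k).
\]
These two formulas and the last equation of \eqref{eq:model} show in turn that $\sum_k\norm{a_k}^2$, $\sum_k\norm{u_k}^2$ and $\sum_k\norm{\dot u_k}^2$ are $\lesssim R^2$.\qed

\section{Proof of Lemma \ref{lem:h2}}\label{app:h2}
Functions written without an argument are evaluated at $s=j\omega$. For $b>0$ and stable $g$, the Poisson integral formula reads
\[
\int g\dd m_b=g(b),\qquad \mathrm dm_b\coloneqq\frac{b\dd\omega}{\pi(\omega^2+b^2)} .
\]
We use it at $b=\mu$ and at $b=\beta\coloneqq\sqrt{2\mu}$. Put $y\coloneqq\beta/\mu$. Then $y^2=2/\mu$, and $\mu>2$ gives $0<y<1$ and $\beta>2$.

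\emph{Step 1: Pointwise relations.} Set
\[
f\coloneqq\re F=\frac{(k_d-\tau k_p)\omega^2}{|\chi|^2}\ge0,\qquad V\coloneqq|C|^2+2\mu f .
\]
From $C=1-sF$ we get $\im C=-\omega f$, $\re(sC)=\omega^2f$ and $\re(\bar CF)=f$.

Let $\omega\ne0$. As $z$ runs over the unit circle, $1-T/z=1+\omega^2F/(1+s-z)$ runs over the circle with centre $1+(1-s)F=C+F$ and radius $|F|$. So \eqref{eq:symbol} gives $|C+F|\le\nu-|F|$. Squaring yields $|C|^2+2f+2\nu|F|\le\nu^2$, and hence
\begin{equation}\label{eq:V}
0\le V\le\nu^2 .
\end{equation}

From now on fix $z\ne1$ with $|z|=1$, and omit it from the notation. Then $T$ is stable, and by the maximum principle $|T|\le\gamma+1<\mu$ on $\re s\ge0$. In particular $D$ has no zero there. Taking squared moduli in $(s+1)T=z(T+s^2F)$ gives
\begin{equation}\label{eq:circle}
|T|^2+2\re(\bar FT)=|S|^2=|C|^2+2\re S-1 .
\end{equation}
For real $b>0$, the definitions show that $S(b)$ and $C(b)$ are positive with sum $1$, and that $|T(b)|\le S(b)$.

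\emph{Step 2: Two averages.} We claim that
\begin{equation}\label{eq:avg}
\int V\dd m_\beta\le\mu,\qquad \int|T|^2\dd m_\beta\le\mu+\beta+2=\mu(1+y+y^2).
\end{equation}
By \eqref{eq:V}, $2\mu f+\omega^2f^2\le\nu^2$, so $(\mu+\omega^2f)^2\le\mu^2+\nu^2\omega^2$. The arithmetic--geometric mean inequality and $\mu^2\le\beta^2\nu$ then give
\[
2(\mu+\omega^2f)\le\beta\nu+\frac{\mu^2+\nu^2\omega^2}{\beta\nu}\le\beta\mu+\frac{\nu\omega^2}{\beta}.
\]
Since $f\ge0$, it follows that
\[
V=\re(C^2)+2f(\mu+\omega^2f)\le\re\big(C^2+\beta\mu F+\nu sC/\beta\big).
\]
The $m_\beta$-integral of the right side is $C(\beta)^2+\mu S(\beta)+\nu C(\beta)\le\mu$, which proves the first claim. For the second, insert $\bar F=2f-F$ in \eqref{eq:circle} and use $\re T\ge-\mu$ to get
\[
|T|^2\le V+\re(2S-1+2\mu F+2FT).
\]
The $m_\beta$-integral of the right side is at most $\mu+1+\beta+2/\beta$. This proves \eqref{eq:avg}.

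\emph{Step 3: The integral.} Let $\mathcal I\coloneqq\frac1{2\pi}\int|D|^{-2}\dd\omega$, and consider the stable functions
\[
\varepsilon\coloneqq\frac{T}{s+\mu},\qquad
H\coloneqq\frac{s+\mu-T-2F}{D}=2\,\frac{1-F/(s+\mu)}{1+\varepsilon}-1 .
\]
By \eqref{eq:circle},
\begin{equation}\label{eq:key}
|D|^2\re H=|s+\mu|^2-|S|^2-2\mu f+2\re S=(\omega^2+\beta^2)+(\nu^2-V).
\end{equation}
Introduce the positive measure
\[
\mathrm dm\coloneqq\mathrm dm_\beta-y\dd m_\mu=\frac{\nu^2-1}{|s+\mu|^2}\dd m_\beta .
\]
It has mass $1-y$, and its density with respect to $m_\beta$ is at most $(\nu^2-1)/\mu^2=1-y^2$. Put $q\coloneqq1-V/\nu^2\in[0,1]$. Dividing \eqref{eq:key} by $|D|^2=|s+\mu|^2|1+\varepsilon|^2$ and integrating against $m_\beta$, we obtain, for every $\sigma\in[0,1]$,
\begin{equation}\label{eq:three}
2\beta\mathcal I\le\re H(\beta)-\int\frac{q\dd m}{|1+\varepsilon|^2}
\le\re H(\beta)-2\sigma\int q\dd m+\sigma^2\int|1+\varepsilon|^2\dd m .
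\end{equation}
The second inequality uses $q/r\ge q^2/r\ge2\sigma q-\sigma^2r$ for $r>0$.

We bound the three terms. Let $\rho\coloneqq\re\varepsilon(\beta)$. Then $|\rho|\le S(\beta)/(\beta+\mu)$, which implies both $2|\rho|\le y^2/(1+y)$ and $\rho^2\le F(\beta)/(\beta+\mu)<1$. Since $\re\frac1{1+\varepsilon(\beta)}\le\frac1{1+\rho}$,
\[
\re H(\beta)\le2\,\frac{1-\rho^2}{1+\rho}-1=1-2\rho .
\]
By \eqref{eq:avg} and the density bound,
\[
\int q\dd m\ge1-y-\frac{y^2}2,\qquad
\int|\varepsilon|^2\dd m\le\frac{y^2}2(1-y^2)(1+y+y^2)\le\frac{y^2+y^3}2 .
\]
Finally, $|\varepsilon(\mu)|\le1/(2\mu)=y^2/4$, so
\[
\int|1+\varepsilon|^2\dd m=1-y+2\rho-2y\re\varepsilon(\mu)+\int|\varepsilon|^2\dd m\le1-y+2\rho+\frac{y^2}2+y^3 .
\]
Substituting in \eqref{eq:three} gives $2\beta\mathcal I\le2y+\Phi_\sigma$, where
\[
\Phi_\sigma\coloneqq1-2y+(1-\sigma^2)\frac{y^2}{1+y}-2\sigma\Big(1-y-\frac{y^2}2\Big)+\sigma^2\Big(1-y+\frac{y^2}2+y^3\Big).
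\]

\emph{Step 4: Choice of $\sigma$.} In each of the following cases $\Phi_\sigma<0$.
\begin{itemize}
\item If $y<\frac12$, then $\Phi_1=y(y+2)(y-\frac12)$.
\item If $\frac12\le y\le\frac23$, then $1/(1+y)\le\frac23$ gives $\Phi_{1/2}\le(2y^3+9y^2-10y+2)/8$. This bound is convex on the interval, with endpoint values $-\frac1{16}$ and $-\frac1{108}$.
\item If $y>\frac23$, then $\Phi_0=(1-y-y^2)/(1+y)$.
\end{itemize}
Hence $\mu\mathcal I\le\vartheta\coloneqq1+\Phi_\sigma/(2y)<1$, and $\vartheta$ depends only on $\mu$.\qed

\end{document}
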